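# The Approximation Threshold of the Inverse 1-Median Problem with Variable Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** In the inverse $p$-median problem, edge lengths have to be changed within given bounds so that $p$ prescribed vertices become a $p$-median. We ask how close to optimal these vertices can be made in polynomial time on a general graph, provided that the bounds allow exact optimality. For $p=1$ the answer is the factor $\tau^2=3.3829\ldots$, where $\tau$ is the tribonacci constant. A strongly polynomial algorithm attains this factor, and every smaller constant factor is $\mathcal{NP}$-hard, whatever the modification may cost. In polynomial time, the factor $\tau^2$ can be attained without exceeding the optimal Chebyshev cost, and the factor $2+\sqrt5+\varepsilon$ without exceeding the optimal linear cost. For every fixed $p\ge2$ even the factor $n^{1/2-\varepsilon}$ is $\mathcal{NP}$-hard, where $n$ is the number of vertices.

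**Keywords** Location problem · inverse optimization · $p$-median · approximation threshold

## 1 Introduction

An *inverse location problem* starts from facilities that are already in place and asks for a cheapest change of the data that makes their position optimal. If an objective function is linear in the variable data, a tractable problem usually has a tractable inverse, see Ahuja and Orlin [1]. Accordingly, Burkard, Pleschiutschnig and Zhang [4] solved the discrete inverse $p$-median problem with variable vertex weights in polynomial time for fixed $p$.

Variable edge lengths are harder to handle, because the clients react by changing their routes. Gassner [6] proved that the inverse 1-maxian problem is strongly $\mathcal{NP}$-hard. The work closest to ours is that of Baroughi Bonab, Burkard and Gassner [3]. They showed that the inverse $p$-median problem is strongly $\mathcal{NP}$-hard for every $p$ and weakly $\mathcal{NP}$-hard on series-parallel graphs, and they solved it on trees for fixed $p$. Later contributions include exact algorithms for related problems on trees, such as that of Nguyen and Vui [13], and metaheuristics, such as that of Alizadeh and Bakhteh [2]. Recently Grüne et al. [8] proved that feasibility under bounds is $\Sigma_2^p$-complete for a large class of partial inverse problems. We know of no polynomial algorithm with a constant performance guarantee for the problem of [3] on general graphs.

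In this article we relax the demand that the facilities become exactly optimal. Suppose that some modification within the bounds makes them a $p$-median. We look for a modification that brings their objective value within a factor $\alpha$ of the optimum *of the modified network*. The difficulty is that every shortened edge also helps the competing locations. Let $\tau=1.8392\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$. We obtain the following results.

- For $p=1$ the factor $\tau^2$ is attainable in strongly polynomial time, and no smaller constant is attainable in polynomial time unless $\mathcal P=\mathcal{NP}$ (Theorems 3 and 1). The same threshold holds if the Chebyshev cost must not exceed that of a cheapest exact solution (Corollary 1).
- For $p=1$ and the linear cost function of [3], the factor $2+\sqrt5+\varepsilon$ is attainable at no more than the cost of a cheapest exact solution (Theorem 4). Here a gap between $3.38$ and $4.24$ remains.
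- For fixed $p\ge2$ the factor $n^{1/2-\varepsilon}$ is $\mathcal{NP}$-hard even if costs are ignored (Theorem 2). Thus one facility and two facilities behave quite differently.

Section 2 fixes the notation, and Section 3 contains the hardness results. In Section 4 we attain the threshold by shortening a shortest path tree edge by edge. Section 5 deals with linear costs.

## 2 The inverse $p$-median problem and approximate medians

Let $G=(V,E)$ be a connected graph with $n$ vertices, weights $w(v)\ge0$ and lengths $\ell_e\ge0$. All data are rational. For a length vector $\lambda$ let $d_\lambda$ be the shortest path distance, and put
$$f_\lambda(M)=\sum_{x\in V}w(x)\min_{v\in M}d_\lambda(x,v).$$
A set $M$ of $p$ vertices is an *$\alpha$-approximate $p$-median* if $f_\lambda(M)\le\alpha f_\lambda(M')$ for all sets $M'$ of $p$ vertices. For $\alpha=1$ it is a *$p$-median*. By Hakimi's vertex optimality property [10], locations inside edges need not be considered.

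In the inverse problem we are given $M$ and bounds $0\le\underline\ell_e\le\ell_e\le\overline\ell_e$. A vector $\lambda$ with $\underline\ell\le\lambda\le\overline\ell$ is *admissible*. The instance is *feasible* if $M$ is a $p$-median for some admissible $\lambda$. Changing edge $e$ costs
$$c_e^+(\lambda_e-\ell_e)^++c_e^-(\ell_e-\lambda_e)^+,$$
where $c_e^\pm\ge0$ and $x^+=\max\{x,0\}$. The *linear cost* is the sum of these terms, and the *Chebyshev cost* is their maximum. The *optimal cost* is the least cost of an admissible vector that makes $M$ an exact $p$-median.

For $p=1$ we write $M=\{t\}$ and $m_\lambda=\min_vf_\lambda(v)$. We normalize the total weight to 1 and abbreviate $\sum_xw(x)a(x)$ by $\langle a\rangle$.

**Lemma 1** *For $p=1$ and either cost function, a feasible instance has an optimal solution whose encoding length is bounded by a fixed polynomial in the input length.*

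*Proof* Let $f^T_\lambda$ be the objective function of a spanning tree $T$. It is linear in $\lambda$. Vertex $t$ is a 1-median if and only if some $T$ satisfies $f^T_\lambda(t)\le f^{T'}_\lambda(v)$ for all vertices $v$ and spanning trees $T'$. For fixed $T$ we obtain a linear program each of whose constraints has polynomial encoding length. Its vertices have polynomial encoding length as well [14, Theorem 10.2]. ∎

Throughout we put $k=1/\tau=0.543689\ldots$ and $\alpha_0=\tau^2=3.382975\ldots$. From $k+k^2+k^3=1$ we get
$$\alpha_0=\frac{1+k}{1-k}=2+2k+k^2. \tag{1}$$

## 3 Computational complexity of approximate inverse $p$-median problems

A *transversal* of a hypergraph is a vertex set that meets every hyperedge. We use the following result of Guruswami and Lee [9].

> For every integer $K\ge2$ and every $\eta>0$ it is $\mathcal{NP}$-hard to distinguish hypergraphs whose vertex set $X$ can be partitioned into $K$ transversals from hypergraphs in which every transversal has more than $(1-\eta)|X|$ vertices.

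Both reductions below use a chain in which every path selects a transversal. This device is familiar from labeled path problems, see Hassin, Monnot and Segev [12].

### 3.1 A distance profile

In Subsections 3.1 and 3.2 we write $\alpha$ for $\alpha_0$ and put $q_1=1/(\alpha+1)=0.228155\ldots$. Then
$$2q_1+k=1,\qquad \alpha q_1=1-q_1,\qquad (\alpha+1)(1-q_1)=\alpha,\qquad \alpha k=1+2k(1-q_1).$$

Let $\theta=2.6$ and
$$\varphi(x)=x+(1-x)\ln(1-x)=\sum_{j\ge2}\frac{x^j}{j(j-1)}.$$
The expression $(1-z)(1-q_1)+\varphi(z)/\theta$ equals $0.5002\ldots$ for $z=0.398$ and $0.4996\ldots$ for $z=0.399$. Fix $z$ between these numbers such that it equals $1/2$. For $q_1\le q\le1$ define
$$\gamma=2k(1-z),\qquad \psi(q)=\max\{2ke^{-\theta(q-q_1)},\gamma\}.$$
Let $q_2$ be the point at which $\psi$ reaches $\gamma$. We have $0.6535<\gamma<0.655$ and $0.423<q_2<0.424$. Integration gives
$$\int_{q_1}^1\bigl(\psi(q)-2k(1-x)\bigr)^+dq=\frac{2k}\theta\varphi(x)\qquad(0\le x\le z). \tag{2}$$
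By the choice of $z$ it follows that $\int_{q_1}^1\psi=k$. Finally, put
$$A(q)=\int_q^1\psi,\qquad J(q)=\int_{q_1}^1\bigl(\psi(u)-2A(q)\bigr)^+du,\qquad C_0=\int_{q_1}^{q_2}\psi=k-\gamma(1-q_2).$$

**Lemma 2**

*i) For $q_1\le q\le1/2$ we have $\psi(q)\le2A(q)$ and*
$$F(q):=1+(1-q)\psi(q)-\alpha A(q)-(\alpha+1)J(q)\ge0.$$

*ii) The number $T_0=1-\alpha(k-\gamma/2)-C_0$ satisfies $T_0>0.098$ and $16q_2T_0>\gamma$.*

*Proof* Let $q\le q_2$ and write $A(q)=k(1-x)$. Then $\psi(q)=2k(1-\theta x/2)\le2A(q)$ and $x\le2z/\theta<0.307$. By (2),
$$J(q)=\frac{2k}\theta\varphi(x),\qquad (q-q_1)\psi(q)=kx-\frac{2k}\theta\varphi(\theta x/2).$$
The power series shows that $\varphi(\theta x/2)\ge(\theta/2)^2\varphi(x)$ and $\varphi(x)\le x^2/2+x^3/(6(1-x))\le0.18x$. Hence
$$\frac{F(q)}k\ge\bigl(\alpha-1-\theta(1-q_1)\bigr)x-\Bigl(\frac{2(\alpha+1)}\theta-\frac\theta2\Bigr)\varphi(x)\ge0.376x-2.08\varphi(x)\ge0.$$

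On $[q_2,1/2]$ we have $\psi=\gamma$ and $A(q)=\gamma(1-q)\ge\gamma/2$, so $F$ is concave there. Since $J(1/2)=k-\gamma(1-q_1)$, we get $F(1/2)=(\alpha+1)\gamma/2-(\alpha-2)>0.049$. This proves i).

Finally, $T_0=F(1/2)+\gamma(1/2-q_2)>0.098$, and $16\cdot0.423\cdot0.098>0.655$. ∎

### 3.2 $\mathcal{NP}$-hardness of all factors below $\tau^2$ for $p=1$

Fix a sufficiently small $\eta$ such that $1/\eta$ is an even integer, and let $N=\eta^{-3}$. Constants hidden in $O(\cdot)$ are absolute. Take an instance of the problem of Guruswami and Lee with $K=N^3$ and hyperedges $e_1,\dots,e_h$. We may assume that $X$ itself is a hyperedge.

**Clients.** There are $N$ *layers*, each a copy of $X$. Their vertices are called *clients* and have weight $1/(N|X|)$. All other vertices have weight 0. The layers $i\le q_1N$ and their clients are *outer*, the others are *inner*.

For the inner layers choose nonincreasing rationals $\psi_i$, and for the inner layers $s\le N/2$ choose rationals $A_s$, such that
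$$2\eta\le\psi_i-\psi(i/N)\le3\eta,\qquad 2\eta\le A_s-A(s/N)\le3\eta.$$
Lemma 2 gives $\psi_s\le2A_s$. For outer layers put $\psi_i=2$. We write $\psi_x=\psi_i$ for a client $x$ of layer $i$.

**Branches.** A *block* for layer $i$ has *chain vertices* $y_0,\dots,y_h$ and a *middle vertex* for every pair $(j,x)$ with $x\in e_j$. This middle vertex is joined to $y_{j-1}$ and $y_j$ by variable edges with range $[0,2]$. It is joined to the copy of $x$ in layer $i$ by an edge of length $\eta$. All other edges of the construction have fixed length, and every variable edge has initial length 2.

A *branch of type $i$* consists of new blocks for the layers $1,\dots,i$. An edge of length 0 joins the last chain vertex of each block to the first chain vertex of the next. An edge of length 1 joins $t$ to the first chain vertex of the branch. We take $N$ branches of each type $1,\dots,N$ and call the resulting graph $G_0$.

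**Further edges.** Any two inner clients, say in layers $i\le j$, are joined by a *direct edge* of length $\psi_i$.

For every inner layer $s\le N/2$, and every choice of one *representative* from each inner layer $i<s$, we add a *hub of rank $s$*. It is adjacent to its representatives and to all clients of the layers $i\ge s$. An edge from this hub to layer $i$ has length
$$a_{s,i}=\max\{\psi_i-A_s,\,A_s\}.$$
The resulting graph $G$ has polynomial size because $N$ is a constant. It has the following property.

(∗) A direct edge at a client $x$ has length at least $\psi_x$. So has every path of two edges that leads from $x$ through a hub.

If the hypergraph has many disjoint transversals, the branches can reach disjoint small groups of clients. Otherwise, shortening a branch pulls together almost all clients of the layers that it passes, and this creates a strong competitor for $t$.

**Lemma 3** *If $X$ can be partitioned into $N^3$ transversals, then some admissible $\lambda$ satisfies $f_\lambda(t)\le1+\eta$ and $f_\lambda(v)\ge1+1.5\eta$ for all $v\ne t$.*

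*Proof* At most $N^2$ branches have a block for layer $i$. Assign to each of them its own transversal, chosen among the $N^2$ smallest classes of the partition. These classes contain at most $|X|/N$ vertices in total. Distribute the other clients of the layer evenly among the $N$ branches of type $i$.

Give both variable edges at a middle vertex length 0 if its client is assigned to its branch, and length 2 otherwise. Then all chain vertices are at distance 1 from $t$, and $f_\lambda(t)\le1+\eta$.

The *cell* of a branch consists of its chain vertices, the clients assigned to it, and all middle vertices adjacent to these clients. The cells partition the vertices other than $t$ and the hubs. A client is *regular* if its layer equals the type of the branch to which it is assigned. The irregular clients have total weight at most $1/N$, and the regular clients of one cell have weight at most $3/N^2$.

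A cell of type $i$ contains no client of a layer above $i$. Edges of $G_0$ between different cells have length 2, and so have passages through $t$. Together with (∗), this shows that a regular client $x$ is at distance at least $\psi_x$ from every other cell. Hence a vertex $v$ in a cell satisfies
$$f_\lambda(v)\ge\frac1N\sum_i\psi_i-O(1/N)\ge2q_1+k+2\eta(1-q_1)-O(\eta^3)\ge1+1.5\eta.$$

Now let $v$ be a hub of rank $s$. All clients are at distance at least $A_s$ from $v$. A regular client $x$ in a layer below $s$ is at distance at least $A_s+\psi_x$, unless its cell contains one of the fewer than $N$ representatives of $v$. Therefore
$$f_\lambda(v)\ge A_s+\frac1N\sum_{i<s}\psi_i-O(1/N)\ge1+2\eta-O(\eta^3).\qquad∎$$

**Lemma 4** *If every transversal has more than $(1-\eta)|X|$ vertices, then $\alpha m_\lambda\le(1+O(\eta))f_\lambda(t)$ for every admissible $\lambda$.*

*Proof* Fix $\lambda$ and omit it from the notation. Let $d_0$ be the distance in $G_0$, and put $r(x)=d_0(t,x)-1$ for every client $x$. Let $\beta$ be the minimum of $r(x)+\psi_x$ over the inner clients, attained at $x^*$. For inner clients define
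$$\delta(x)=(\beta-r(x))^+\le\psi_x,\qquad \Delta=\sum_{x\text{ inner}}w(x)\delta(x).$$
Call $x$ *near* if $\delta(x)>0$. In particular $x^*$ is near, with $\delta(x^*)=\psi_{x^*}$.

By (∗), a path from $t$ to a client that leaves $G_0$ has length at least $1+\beta$. Hence
$$f(t)\ge1+(1-q_1)\beta-\Delta.$$
Since $f(t)\ge1$ and $\Delta\le2$, the number $\eta'=\eta(1+\beta)$ is $O(\eta f(t))$.

We say that a vertex $v$ *realizes* $(g,Y)$ if its weighted distances to the outer and to the inner clients sum to at most $q_1(\beta-g)+O(\eta')$ and $Y+O(\eta')$, respectively. Because $\alpha q_1=1-q_1$, such a vertex satisfies
$$f(t)-\alpha f(v)\ge\Phi(g,Y)-O(\eta'),\qquad \Phi(g,Y):=1-\Delta-\alpha Y+(1-q_1)g.$$
It suffices to realize a pair with $\Phi\ge-O(\eta')$.

*Shortest paths in $G_0$.* Say that the clients of layer $i$ and the vertices of its blocks have *level* $i$. Since $X$ is a hyperedge, two vertices of the same level are at distance at most 9 in $G_0$.

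Let $y$ be near, and let $Q$ be a shortest path from $t$ to $y$ in $G_0$. For every layer $i$ below that of $y$, the path $Q$ has a subpath within level $i$ from the first chain vertex of a block to the last chain vertex of a block. All but at most $\beta/\eta$ of these subpaths have length at most $\eta$.

A subpath of length at most $\eta$ contains no client. It therefore stays in one block and visits a middle vertex of every hyperedge. The clients adjacent to it form a transversal, so more than a fraction $1-\eta$ of the layer lies within distance $\eta$ of the subpath. The detour
$$D(x,y)=r(x)+d_0(x,y)-r(y)\ge0$$
is at most twice the distance from $x$ to $Q$. We obtain two facts for every near $y$.

(a) The sum of $w(x)D(x,y)$ over the clients $x$ in layers below that of $y$ is $O(\eta')$. The average of $D(x,y)$ over the clients of any $\eta^{-2}$ such layers is $O(\eta')$ as well.

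(b) One can choose a client from each layer below that of $y$ such that the weighted distances from the clients of these layers to their chosen clients sum to $O(\eta')$. This remains true if one of the choices is changed arbitrarily.

By (a), the weighted distances from $y$ to the outer clients sum to at most $q_1(\beta-\delta(y))+O(\eta')$.

*Hubs.* Let $\bar s$ be the highest layer that contains a near client. Put $s=\min\{\bar s,N/2\}$ and $q=s/N$. Let $y$ be any near client, say in layer $i$. Choose representatives according to (b), applied to a near client of layer $\bar s$. If $i<s$, make $y$ the representative of layer $i$. The corresponding hub of rank $s$ is adjacent to $y$. Since $a_{s,j}=A_s+(\psi_j-2A_s)^+$, it realizes
$$g=\delta(y)-a_{s,i},\qquad Y=(1-q_1)A(q)+J(q). \tag{3}$$

**Case 1.** Let $\bar s\le N/2$. Choose $y$ so that $g$ in (3) is largest. The choice $y=x^*$ shows that $g\ge\psi_s-A_s$. Every inner client $x$ in a layer $j\le s$ satisfies $\delta(x)\le a_{s,j}+g$. For near clients this holds by the choice of $y$, and for the others because the right-hand side is positive. Hence
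$$\Delta\le(q-q_1)(A(q)+g)+J(q)+O(\eta).$$
It follows that
$$\Phi\ge1+(1-q)g-\bigl(q-q_1+\alpha(1-q_1)\bigr)A(q)-(\alpha+1)J(q)-O(\eta)\ge F(q)-O(\eta),$$
and Lemma 2 i) applies.

**Case 2.** Let $\bar s>N/2$. For $y=x^*$, formula (3) gives $g=\gamma/2+O(\eta)$ and $Y=k-(1-q_1)\gamma/2$. Thus
$$\Phi=1-\alpha(k-\gamma/2)-\Delta+O(\eta)=C_0+T_0-\Delta+O(\eta).$$
This suffices if $\Delta\le C_0+T_0$. It also suffices if $\eta'$ exceeds a fixed positive constant, since $\Phi$ is bounded. So assume that $\Delta>C_0+T_0$ and that $\eta'$ is small.

Call the $\eta^{-2}$ layers following layer $\lceil q_2N\rceil$ the *window*. Its weight is $\eta$. Let $Z$ be the set of near clients above the window, let $\nu$ be its weight, and put $T=\sum_{x\in Z}w(x)\delta(x)$. Then $\Delta\le C_0+T+O(\eta)$, and so $T\ge T_0-O(\eta)$.

By the second part of (a) and averaging, some client $v$ in the window satisfies $\sum_{x\in Z}w(x)D(v,x)=O(\eta')$. Put $g=\beta-r(v)$, so that $g\le\gamma+O(\eta)$. For $x\in Z$ we have
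$$0\le d_0(v,x)=D(v,x)+g-\delta(x).$$
Summation gives $T\le\nu g+O(\eta')$. In particular $g\ge0.09$, so $v$ is near and $\delta(v)=g$.

An inner client $x$ below the window has $d_0(v,x)\le D(x,v)+\psi_x-g$. The inner clients that are neither below the window nor in $Z$ are reached from $v$ by direct edges of length $\gamma+O(\eta)$. Therefore $v$ realizes $(g,Y)$ with
$$Y=C_0-(q_2-q_1)g+(\nu g-T)+(1-q_2-\nu)\gamma=k-(q_2-q_1)g-\nu(\gamma-g)-T.$$
From $\nu\ge T/g-O(\eta')$ and $g\le\gamma+O(\eta)$ we get $\nu(\gamma-g)+T\ge\gamma T/g-O(\eta')$. Consequently
$$\begin{aligned}\Phi&\ge1-\alpha k-C_0-T+\alpha\Bigl(q_2g+\frac{\gamma T}g\Bigr)-O(\eta')\\&\ge1-\alpha k-C_0-T+2\alpha\sqrt{q_2\gamma T}-O(\eta').\end{aligned}$$
Apart from the error term, the last expression increases on $0\le T\le2$. At $T=T_0$ it equals $\alpha(2\sqrt{q_2\gamma T_0}-\gamma/2)$, which is positive by Lemma 2 ii). ∎

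The zeros in the construction can be removed. Replace every zero weight, zero lower bound and zero fixed length by $\zeta=\eta^2/n^2$. All distances are $O(n)$, so objective values change by $O(\eta^2)$. The gaps in Lemmas 3 and 4 survive, and $\eta$ can be chosen as small as we wish. We have proved the following theorem.

**Theorem 1** *For every $\alpha<\tau^2$ it is $\mathcal{NP}$-hard to distinguish feasible instances of the inverse 1-median problem from instances in which no admissible length vector makes $t$ an $\alpha$-approximate 1-median. This holds even if all weights and lower bounds are positive and edges may only be shortened.*

### 3.3 $\mathcal{NP}$-hardness of polynomial factors for $p\ge2$

Zuckerman [15] proved that, for every $\varepsilon>0$, approximating a maximum independent set in a graph $H$ with $N$ vertices within $N^{1-\varepsilon}$ is $\mathcal{NP}$-hard. We may assume that $N$ is large and, after adding a universal vertex, that $H$ has no isolated vertex. For an integer $K$ with $2\le K\le N$ put
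$$\Lambda=N^2,\qquad\omega=N^{-4},\qquad\Omega=2N^4/K.$$

Take one layer of clients of weight $\omega$ and one block, using the edges of $H$ as hyperedges. The variable edges now have range $[0,2\Omega]$, and the edges from middle vertices to clients have length $\Lambda$. Join a vertex $t$ of weight 5 to $y_0$ by an edge of length 1. Give $y_h$ weight 1. Join a vertex $o$ to every client by an edge of length $\Omega$. All remaining weights are 0, and $M=\{t,o\}$.

**Lemma 5** *If $H$ has an independent set of size $K$, the instance is feasible. From any admissible vector that makes $M$ a $\rho$-approximate 2-median one can compute an independent set of size at least $K/(13\rho)$.*

*Proof* Let $I$ be independent with $|I|=K$. Give length 0 to the variable edges at the middle vertices of clients outside $I$, and length $2\Omega$ to the others. Then
$$f(M)=3+\omega(N-K)(1+\Lambda)\le4.$$
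Every pair without $t$ costs at least 5, so consider a pair $\{t,v\}$. Let the *core* consist of $t$, the chain vertices, the clients outside $I$ and their middle vertices. The clients in $I$ are at distance at least $2\Omega$ from the core and from each other.

If $v$ is in the core, the clients in $I$ cost at least $2\omega K\Omega=4$. Otherwise $v$ is at distance at least $\Omega$ from the core, and $t$ serves the core as before. Since $K\ge2$, the clients in $I$ still cost at least $\omega K\Omega=2$. Thus $M$ is a 2-median.

Now take any admissible vector for which $M$ is $\rho$-approximate. We have $f(M)\ge\min\{d(t,y_h),\Omega\}\ge1$, and every client is within $5\Omega$ of $y_h$. If $d(t,y_h)\ge2\Lambda$, then $f(\{t,y_h\})\le10N/K$ implies $\rho\ge K$, and a single vertex is a large enough independent set.

Otherwise a shortest path from $t$ to $y_h$ contains no client. The clients adjacent to it form a vertex cover and lie within $3\Lambda$ of $y_h$. The complementary independent set $I'$ satisfies
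$$1\le\rho f(\{t,y_h\})\le\rho\Bigl(\frac3N+\frac{10|I'|}K\Bigr).$$
Hence $\max\{1,|I'|\}\ge K/(13\rho)$. ∎

For $p>2$ we pad the instance in the manner of [3]. Attach $p-2$ vertices of weight 5 to $t$ by edges of length 1 and add them to $M$. Lemma 5 is unaffected. Since $n=O(N^2)$ and all values of $K$ can be tried, we arrive at the next theorem.

**Theorem 2** *Let $p\ge2$ and $\varepsilon>0$ be fixed. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm finds, for every feasible instance, an admissible length vector that makes $M$ an $n^{1/2-\varepsilon}$-approximate $p$-median.*

## 4 The inverse 1-median problem on general graphs

We first show that the weight cannot be concentrated near a competitor of a 1-median. Part i) of the following lemma is a metric version of Goldman's majority criterion for trees [7].

**Lemma 6** *Let $t$ be a 1-median with respect to a length vector with distance $d^*$, and let $v\in V$.*

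*i) If $0\le K\le d^*(t,v)$, then $\langle\min\{d^*(\cdot,v),K\}\rangle\ge K/2$.*

*ii) Let $L\ge0$. Suppose that $a(x)\ge d^*(x,v)$ for all $x$, and that $a(x)=\infty$ whenever $d^*(t,x)<L$. Then for $1\le K\le3$,*
$$\langle\min\{a,KL\}\rangle\ge\Bigl(1-\frac{(3-K)^2}8\Bigr)L.$$

*Proof* Put $\xi(x)=d^*(x,v)-d^*(x,t)$, so that $\langle\xi\rangle\ge0$.

i) Let $D=d^*(t,v)$. The triangle inequality gives $\xi(x)\le\min\{D,2d^*(x,v)-D\}$. This proves the claim for $K=D$. For smaller $K$ use $\min\{d,K\}\ge(K/D)\min\{d,D\}$.

ii) We may assume $L=1$. With $D=\max\{1,d^*(t,v)\}$ we have
$$\xi\le\min\{D,\;2a-D,\;a-1\}.$$
Put $\bar a=\min\{a,K\}$. If $K\le D$, the argument for i) gives $\langle\bar a\rangle\ge K/2$. If $K\ge D+1$, then $\xi\le\bar a-1$ and $\langle\bar a\rangle\ge1$. Both bounds are at least $1-(3-K)^2/8$.

If $D<K<D+1$, the line through $(D-1,D-2)$ and $(K,D)$ has slope between 1 and 2. Therefore $\xi\le D-2(K-\bar a)/(K+1-D)$, and
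$$\langle\bar a\rangle\ge K-\frac{D(K+1-D)}2\ge K-\frac{(K+1)^2}8=1-\frac{(3-K)^2}8.\qquad∎$$

Both of our algorithms start from a length vector $U$ and shorten edges continuously, working outwards from $t$. At every moment there are a set $P\subseteq V$ and a number $L'\ge0$ with the following properties:

- The current vector $\lambda$ differs from $U$ only on edges with an endpoint in $P$.
- We have $d_\lambda(t,x)\le L'$ for all $x\in P$.

Define
$$b(x)=(d_\lambda(t,x)-L')^+,\qquad a_v(x)=\begin{cases}\infty&\text{if }x\in P,\\ d_U(x,v)&\text{otherwise.}\end{cases}$$
Then $f_\lambda(t)\le L'+\langle b\rangle$. Moreover,
$$d_\lambda(x,v)\ge|b(x)-b(v)|,\qquad d_\lambda(x,v)\ge\min\{a_v(x),\,b(x)+b(v)\}. \tag{4}$$
For the second inequality note that $b$ vanishes on $P$, and that a path avoiding $P$ has its original length.

The key observation is that a good moment occurs when the 1-medians pass from large to small values of $b$.

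**Lemma 7** *Let $\alpha\ge3$, $\kappa=(\alpha-1)/(\alpha+1)$ and $L,S\ge0$. Suppose that every vertex $v$ satisfies*
$$(\alpha-1)\langle\min\{a_v,S/\kappa\}\rangle\ge L+S,\qquad(\alpha-1)\langle\min\{a_v,S\}\rangle\ge L. \tag{5}$$
*If there are 1-medians $v,v'$ with respect to $\lambda$, possibly equal, such that $b(v)\le S\le b(v')$, then $\alpha m_\lambda\ge L+\langle b\rangle$.*

*Proof* Put $R=b(v)$ and write $\alpha m_\lambda=(\alpha-1)f_\lambda(v')+f_\lambda(v)$. By (4),
$$\alpha m_\lambda-\langle b\rangle\ge\bigl\langle(\alpha-1)\min\{a_{v'},b+S\}+|b-R|-b\bigr\rangle.$$
The term $|b-R|-b$ is at least $-R$ and at least $R-2b$. Since $\alpha\ge3$, the right-hand side is at least
$$\bigl\langle\min\{(\alpha-1)a_{v'}-R,\;(\alpha-1)S+R\}\bigr\rangle.$$
This is a concave function of $R$. By (5) it is at least $L$ for $R=S$ and for $R=0$, hence for all $R\in[0,S]$. ∎

We can now describe the algorithm, which we call the *sweep*.

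1. Run Dijkstra's algorithm [5] from $t$ with the lower bounds $\underline\ell$. Let $t=x_1,\dots,x_n$ be the order in which the vertices are settled. Let $h_j$ be the distance of $x_j$, and let $e_j$ be the tree edge leading to it.
2. Start with $\lambda=U=\overline\ell$. For $j=2,\dots,n$, lower $\lambda_{e_j}$ continuously to $\underline\ell_{e_j}$.
3. Stop at a vector with $f_\lambda(t)\le\alpha_0m_\lambda$.

**Lemma 8** *If the instance is feasible, the sweep meets such a vector.*

*Proof* In stage $j$ let $P=\{x_1,\dots,x_{j-1}\}$. For the analysis we first raise $L=L'$ continuously from $h_{j-1}$ to $h_j$, and then lower $e_j$. Put $S=k(1+2k)L$. For $\alpha=\alpha_0$ we have $\kappa=k$.

Let $d^*$ belong to an admissible vector that makes $t$ a 1-median. Then $d^*\le d_U$, and every $x\notin P$ has $d^*(t,x)\ge h_j\ge L$. So Lemma 6 ii) applies to each function $a_v$. With $K=1+2k$ it yields
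$$(\alpha_0-1)\langle\min\{a_v,S/k\}\rangle\ge\frac{2k}{1-k}\Bigl(1-\frac{(1-k)^2}2\Bigr)L=(1+k+2k^2)L=L+S,$$
where we used (1). Since $S\ge L$, the choice $K=1$ gives $(\alpha_0-1)\langle\min\{a_v,S\}\rangle\ge(\alpha_0-1)L/2\ge L$. Thus (5) holds at all times.

Consider the moments at which some 1-median has $b\ge S$, and the moments at which some 1-median has $b\le S$. The quantities $f_\lambda$, $b$ and $S$ vary continuously, so these two sets are closed. Together they cover the time interval. The first contains the start, where $S=0$. The second contains the end, where $b=0$. Hence they intersect, and at a common moment Lemma 7 gives $f_\lambda(t)\le L+\langle b\rangle\le\alpha_0m_\lambda$. ∎

Within one stage, every distance is the minimum of at most two linear functions of $\lambda_{e_j}$. These functions can be found in $O(n^3)$ time. Each $f_\lambda(v)$ is concave with $O(n)$ linear pieces, so $m_\lambda$ is the lower envelope of $O(n^2)$ lines. It suffices to test the breakpoints of $m_\lambda$ and $f_\lambda(t)$ and the two ends of the stage. These points are rational, and comparisons with the algebraic number $\alpha_0$ can be made exactly. This establishes the counterpart of Theorem 1.

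**Theorem 3** *In $O(n^4)$ arithmetic operations, and in strongly polynomial time, the sweep either finds an admissible length vector that makes $t$ a $\tau^2$-approximate 1-median or proves that the instance is infeasible.*

A bound $B$ on the Chebyshev cost only tightens the bounds on the single edges. If the sweep fails for the tightened bounds, the optimal cost exceeds $B$.

Unless the sweep succeeds for $B=0$, bisection gives an interval $(B_1,B_2]$ with failure at $B_1$ and success at $B_2$. After polynomially many steps this interval contains at most one rational whose encoding length is within the bound that Lemma 1 implies for the optimal cost. We find it by continued fractions [14] and try it as well. If the optimal cost is at most $B_2$, it equals this rational, and the sweep succeeds there.

**Corollary 1** *For a feasible instance, one can make $t$ a $\tau^2$-approximate 1-median in polynomial time without exceeding the optimal Chebyshev cost. Unless $\mathcal P=\mathcal{NP}$, the factor $\tau^2$ cannot be replaced by a smaller constant.*

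## 5 The inverse 1-median problem with linear costs

Under linear costs the sweep may be too expensive. We show that it is enough to shorten a single path. In this section
$$\alpha=2+\sqrt5,\qquad\kappa=\frac{\alpha-1}{\alpha+1}=\frac{\sqrt5-1}2,$$
so that $(\alpha-1)/2=1+\kappa=1/\kappa$.

For a length vector $U$ and a vertex $v$, the numbers $K\ge0$ with
$$\langle\min\{d_U(\cdot,v),K\}\rangle\ge K/2 \tag{6}$$
form an interval $[0,y_v]$, because the left-hand side is concave and bounded. Let $v_0$ minimize $y_v$, and put $y=y_{v_0}$.

**Lemma 9** *Let $\sigma\ge1$, and let $Q$ be a path from $t$ to $v_0$. Suppose that its edges have target lengths, not exceeding those in $U$, with sum at most $\sigma y$. Starting from $U$, lower the edges of $Q$ continuously to their targets, one after the other beginning at $t$. Then at some moment $t$ is a $\sigma\alpha$-approximate 1-median.*

*Proof* Let $P$ be the vertex set of the part of $Q$ that has already been lowered, including $t$. Put $L'=\sigma y$, $L=y$ and $S=\kappa y$. Inequality (6), for $K=y$ and $K=S$, implies (5). Since $f_\lambda(t)\le\sigma(y+\langle b\rangle)$, it suffices to find a moment with
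$$\alpha m_\lambda-\langle b\rangle\ge y. \tag{7}$$

Suppose that at the start some 1-median has $b\le S$. Then $\langle b\rangle\le m_\lambda+S$ by (4), and $m_\lambda\ge y/2$ by (6). These inequalities imply (7). Otherwise all 1-medians start with $b>S$. If at the end some 1-median has $b\le S$, the continuity argument of Lemma 8 and Lemma 7 give (7).

There remains the case that at the end a 1-median $v$ has $R=b(v)>S$. Now $v_0\in P$, so $b\le d_U(\cdot,v_0)$. Hence $\langle\min\{b,K\}\rangle\le K/2$ for all $K\ge y$. Write $d=d_\lambda(\cdot,v)$.

**Case 1.** Let $R\ge y$. By (4), $\alpha d-b\ge\alpha R-(\alpha+1)\min\{b,R\}$. The weighted sum of the right-hand side is at least $(\alpha-1)R/2\ge y$.

In the other cases we scale to $y=1$. Put $\bar a=\min\{a_v,1\}$ and $\bar b=\min\{b,1\}$, so that $\langle\bar a\rangle\ge1/2\ge\langle\bar b\rangle$.

**Case 2.** Let $4/5\le R<1$. By (4), $d\ge R\bar a$ and $d-b\ge R-2\bar b$. Hence $\langle\alpha d-b\rangle\ge(\alpha+1)R/2-1>1$.

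**Case 3.** Let $\kappa<R<4/5$. Put $\rho=(\alpha+1)(R-\kappa)\in(0,1)$ and $\rho'=(\alpha+1-\rho)R$. We claim that, at every vertex,
$$\alpha d-b+\rho\bar b-\rho'\bar a\ge(\rho-1)R. \tag{8}$$
If $d\ge b+R$, the left-hand side is at least $\alpha R-\rho'=(\rho-1)R$. Otherwise (4) gives $a_v\le d$ and $b\le d+R$. As $\rho\bar b-b$ is nonincreasing in $b$, the left-hand side is then at least
$$(\alpha-1)d-R+\rho\min\{d+R,1\}-\rho'\min\{d,1\}.$$
This function of $d$ is concave on $[0,1]$ and increasing beyond 1. It equals $(\rho-1)R$ at $d=0$ and at $d=1$, which proves (8). Summing (8) we get
$$\langle\alpha d-b\rangle\ge\frac{\rho'-\rho}2+(\rho-1)R=1+(R-\kappa)\Bigl(\frac{(\alpha+1)R}2-1\Bigr)\ge1.\qquad∎$$

It remains to find $U$ and $Q$ within the optimal cost. We pay for $U$ with the increases of an optimal solution and for $Q$ with its reductions.

Fix a rational $0<\varepsilon\le1$. By Lemma 1 there is a computable polynomial bound $\phi$ such that, in some optimal solution $\lambda^*$, all positive distances are at least $2^{-\phi}$. Let $\Gamma$ consist of 0 and of the numbers $2^{-\phi}(1+\varepsilon)^j$, $j=0,1,\dots$, up to the first one that exceeds $\sum_e\overline\ell_e$.

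**Step 1.** For every $v\in V$ and $K\in\Gamma$ compute a path $Q(v,K)$ from $t$ to $v$ with target lengths in $[\underline\ell_e,\ell_e]$ of sum at most $(1+\varepsilon)^2K$. Its reduction cost $C(v,K)$ must not exceed the least cost of reductions that bring $v$ within distance $(1+\varepsilon)K$ of $t$.

This is done by rounding, as in Hassin's scheme for restricted shortest paths [11]. Let $u=\varepsilon(1+\varepsilon)K/n$. Allot to each edge of the path an integer $j_e\ge0$ with $j_eu\ge\underline\ell_e$, and give it the target $\min\{\ell_e,j_eu\}$. Minimize the cost subject to $\sum j_e\le n/\varepsilon+n$ by dynamic programming. If there is no such path, put $C(v,K)=\infty$.

**Step 2.** For every finite value $B$ among the numbers $C(v,K)$, let $K_v$ be the least $K\in\Gamma$ with $C(v,K)\le B$. It exists because the largest element of $\Gamma$ has cost 0. Solve the linear program
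$$\begin{aligned}
(\mathrm P_B)\quad\text{minimize}\quad&\sum_{e\in E}c_e^+(U_e-\ell_e)\\
\text{subject to}\quad&\ell_e\le U_e\le\overline\ell_e&&\text{for all }e\in E,\\
&|\pi_v(x)-\pi_v(x')|\le U_e&&\text{for all }v\in V,\ e=(x,x')\in E,\\
&\pi_v(v)=0,\quad\pi_v(x)\le K_v&&\text{for all }v,x\in V,\\
&\langle\pi_v\rangle\ge K_v/2&&\text{for all }v\in V.
\end{aligned}$$
The constraints on $\pi_v$ can be satisfied exactly if (6) holds for $K=K_v$, that is, if $K_v\le y_v$.

**Step 3.** For every feasible program $(\mathrm P_B)$ and every vertex $v$, start from the optimal $U$ and lower $Q(v,K_v)$ as in Lemma 9. Test the breakpoints and the ends of the stages as in Section 4. Return the cheapest tested vector for which $t$ is a $(1+\varepsilon)^2\alpha$-approximate 1-median.

To verify the algorithm, split the cost of $\lambda^*$ into the cost $B^+$ of its increases and the cost $B^-$ of its reductions. Let $B$ be the largest value in Step 2 with $B\le B^-$.

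For a vertex $v$ let $K$ be the largest element of $\Gamma$ with $K\le d_{\lambda^*}(t,v)$. The reductions of $\lambda^*$ bring $v$ within distance $(1+\varepsilon)K$ of $t$. So $C(v,K)\le B^-$, and therefore $C(v,K)\le B$. It follows that $K_v\le d_{\lambda^*}(t,v)$.

By Lemma 6 i), the vector $\max\{\ell,\lambda^*\}$ is then feasible for $(\mathrm P_B)$. Hence the optimal $U$ costs at most $B^+$. Since $K_{v_0}\le y$, Lemma 9 applies to $Q(v_0,K_{v_0})$ with $\sigma=(1+\varepsilon)^2$. Every vector met while lowering this path is admissible and costs at most $B^++B\le B^++B^-$. After rescaling $\varepsilon$ we obtain our last result.

**Theorem 4** *For a feasible instance of the inverse 1-median problem on an arbitrary connected graph and for $\varepsilon>0$, one can compute an admissible length vector that makes $t$ a $(2+\sqrt5+\varepsilon)$-approximate 1-median and whose linear cost does not exceed the optimal cost. The running time is polynomial in the input length and in $1/\varepsilon$.*

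## 6 Conclusions

For feasible instances on general graphs, and assuming $\mathcal P\ne\mathcal{NP}$, the best factor to which one prescribed facility can be brought in polynomial time is exactly $\tau^2$. This holds both when costs are ignored and when the optimal Chebyshev cost must be respected. For two or more facilities no constant factor is attainable.

When the optimal linear cost must be respected, we have only shown that the threshold lies between $\tau^2$ and $2+\sqrt5$, and its exact value is open. It would also be interesting to know whether the threshold is smaller on planar graphs, and whether some polynomial factor is attainable for every fixed $p\ge2$.
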